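# The Time Complexity of Exact Boltzmann Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) with Boltzmann policies is attractive partly because its trials are cheap. Painter, Baioumy, Hawes and Lacerda run $n$ trials of the algorithms BTS, MENTS and DENTS in $O(n(H\log A+A))$ time, for horizon $H$ and $A$ actions, by sampling from out-of-date alias tables. We ask how far this can be improved without altering the search, assuming unit-cost real arithmetic. For BTS and MENTS we give an exact implementation that takes $O(n\log n)$ expected time, plus constant time per stochastic transition sampled and per initial value read. In deterministic problems with action-independent initial values, including two-player games, the bound therefore depends on neither $H$ nor $A$. A reduction from sorting shows that $n\log n$ is optimal in the worst case. DENTS behaves differently. With positive entropy weight and exploration parameter, and for large enough $n$, any exact implementation that also reports its root policy exactly needs $\Omega(nHA)$ time, which is the cost of the direct implementation.

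## 1 Introduction

Online planners are usually given a time limit, so the quality of an MCTS algorithm depends both on how many trials it needs and on what each trial costs. A trial walks from the root to the frontier of the search tree and then updates every node that it passed. Implemented directly, $n$ trials take $O(nHA)$ time.

Painter et al. [1] introduced Boltzmann Tree Search (BTS) and Decaying ENtropy Tree Search (DENTS) as consistent alternatives to Maximum ENtropy Tree Search (MENTS) [2]. All three select actions at random, so a node can reuse one alias table for $A$ visits. This lowers the cost to $O(n(H\log A+A))$, and Painter et al. attribute their gains in Go to the Alias method. The price is that actions are no longer drawn from the current policy. Moreover, each trial still does work at every node of its trajectory.

In this work we show that, for BTS and MENTS, neither is necessary. A trial can be sampled from its exact distribution, and backed up, while skipping long stretches of its trajectory.

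Our contributions, with running times measured in the model of Section 2.3, are: (1) an example in which stale tables raise the number of trials needed to find a reward from linear to exponential in the horizon; (2) an exact implementation of BTS and MENTS whose expected overhead is $O(\log n)$ per trial, amortised, for all parameter values; (3) a matching $\Omega(n\log n)$ lower bound at low temperature; and (4) an $\Omega(nHA)$ lower bound for exact implementations of DENTS that report the root policy.

## 2 Background

### 2.1 Markov Decision Processes and games

We consider a Markov Decision Process (MDP) or turn-based zero-sum game with horizon $H$ and $A\ge2$ actions in every non-terminal state. Let $\sigma(s)=+1$ where the maximiser acts and $\sigma(s)=-1$ where the minimiser acts. As in [1], a state is identified with the trajectory leading to it. The environment labels each transition as deterministic or stochastic.

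Adding to every estimate at $s$ the reward collected on the way to $s$ changes none of the policies below. We therefore assume that all reward is paid at terminal states.

### 2.2 Boltzmann search

The search tree $\mathcal T$ starts as $\{s_0\}$. A trial follows the search policy $\pi$ from $s_0$ until it reaches a terminal state or a state outside $\mathcal T$. That state is added to $\mathcal T$ if it is new. Let $N(s)$ and $N(s,a)$ count the trials that have visited $s$ and taken $a$ there. For $\epsilon\ge0$,

$$\pi(a|s)=(1-\lambda_s)\rho(a|s)+\frac{\lambda_s}{A},\qquad \lambda_s=\min\Big(1,\frac{\epsilon}{\log(e+N(s))}\Big).$$

An untried action has $\hat Q(s,a)=Q^{\rm init}(s,a)$. A tried action has $\hat Q(s,a)=\sum_{s'}N(s')\hat V(s')/N(s,a)$, summed over its successors. Until an action has been tried at $s$, its value $\hat V(s)$ is $V^{\rm init}(s)$, or the payoff if $s$ is terminal. Afterwards it is given by a backup. Fix a temperature $\alpha>0$ and write $\sigma=\sigma(s)$.

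**BTS.** Here $\rho(a|s)\propto e^{\sigma\hat Q(s,a)/\alpha}$ and $\hat V(s)=\sigma\max_a\sigma\hat Q(s,a)$.

**MENTS.** The policy has the same form, and $\hat V(s)=\sigma\alpha\log\sum_a e^{\sigma\hat Q(s,a)/\alpha}$.

**DENTS.** We only need the single-agent version. It uses the BTS backup, an entropy weight $\beta(\cdot)\ge0$, and

$$\rho(a|s)\propto e^{(\hat Q(s,a)+\beta(N(s))\mathcal H_Q(s,a))/\alpha},\qquad \mathcal H_V(s)=\mathcal H(\pi(\cdot|s))+\sum_a\pi(a|s)\mathcal H_Q(s,a).$$

Here $\mathcal H$ is Shannon entropy and $\mathcal H_Q(s,a)=\sum_{s'}N(s')\mathcal H_V(s')/N(s,a)$. Entropy values start at zero, and stay zero at terminal states.

### 2.3 Running time

We charge unit time for arithmetic, $\exp$, $\log$ and comparison of real numbers. We also charge unit time for integer, pointer and dictionary operations, for drawing a uniform real or integer, and for each output or query to the environment. Reals cannot be rounded to integers, so they affect control flow only through comparisons. The outcome of a stochastic transition, and any payoff behind it, is learnt only by taking that transition in a trial.

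An implementation is *exact* if it outputs the final state of each trial before starting the next, and these states have the joint distribution defined in Section 2.2. It is *reporting* if after each trial it also outputs the updated probability $\pi(a|s_0)$ of that trial's first action $a$.

Let $G$ be the number of stochastic transitions taken in the $n$ trials, plus the number of values of $Q^{\rm init}$ supplied. Each non-terminal node needs one such value if $Q^{\rm init}(s,a)$ does not depend on $a$, and $A$ values otherwise.

## 3 Limitations of the Alias method

With the Alias method, a node builds a table from its current policy before its first selection, and rebuilds it after every $A$ selections. The following example shows that this can change the search drastically, even when each table is used only twice.

**Proposition 3.1.** *Suppose that $\delta:=\epsilon+e^{-1/(4\alpha)}\le1/(20D^2)$. There is a deterministic MDP with $A=2$, horizon $2D$, initial values in $[0,1]$ and a single non-zero payoff, with the following property. BTS reaches this payoff within $2D$ trials with probability at least $0.9$. BTS with the Alias method reaches it within $2^D/10$ trials with probability at most $0.2$.*

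*Proof.* Take a chain $c_1,\dots,c_{D+1}$, where $c_1$ is the root and $c_{D+1}$ is terminal with payoff $1$. At $c_i$, action $a_R$ leads to $c_{i+1}$. Action $a_L$ leads to a *decoy*, a complete binary tree of depth $D$ with zero payoffs. Set $V^{\rm init}(c_i)=Q^{\rm init}(c_i,a_R)=1/4$, set $V^{\rm init}=0$ at the root of each decoy, and set all other initial values to $1/2$. A decoy then has value $0$ after one visit. From its second visit it has value $1/2$ until it is fully expanded, which takes more than $2^D$ visits.

When two estimates differ, the smaller is selected with probability at most $\delta$. So with probability at least $1-2D^2\delta$, BTS selects greedily throughout its first $2D$ trials. In that case trial $2i-1$ visits the $i$th decoy once, and trial $2i$ adds $c_{i+1}$.

With alias tables, the first two selections at every $c_i$ are $a_L$, except with probability at most $2D\delta\le0.1$. Until this fails or the payoff is found, every table built at $c_i$ in the first $2^D$ trials has $\hat Q(c_i,a_L)=1/2\ge\hat Q(c_i,a_R)$. Each such trial reaches $c_{D+1}$ with probability at most $2^{-D}$, and a union bound finishes the proof. ∎

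## 4 Exact Boltzmann search

We now describe our implementation of BTS and MENTS. It stores stretches of the tree in constant-size summaries, and looks inside a summary mainly when the trial is likely to turn off there.

### 4.1 Chains and blocks

We partition $\mathcal T$ into *chains*, which are downward paths of deterministic transitions. The first node of a chain is its *head* and the last is its *foot*. At a node other than the foot, the action leading to the next node is the *chain action*. All other actions are *side actions*, and a side action that has been tried is a *branch*. Every successor of a branch is a head.

Let $|s|$ be the number of nodes in the subtree of $s$. The *size* of a branch is the sum of $|s'|$ over its successors. The size of a node is one plus the sizes of its branches.

An *index* is a binary search tree over a list, with one item at each vertex. The items in one of its subtrees form a *block*, whose size is their total size. Each chain has an index of its nodes other than the foot, in order. Each node has an index of its branches. We maintain two invariants.

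- **(I1)** A block has at most $3/4$ of the size of its parent block.
- **(I2)** If a deterministic branch leaves the chain with head $u$ and leads to $u'$, then $|u'|\le\frac34|u|$.

Values and visit counts in the interior of a chain are not stored. They are computed from the block summaries when needed.

### 4.2 Skipping blocks

Let $v$ be a node other than a foot, and let $x_v$ be the value of the next node on its chain. With $a$ ranging over side actions, define

$$b(v)=\sigma\max_a\sigma\hat Q(v,a),\qquad Z(v)=\sum_a e^{\sigma\hat Q(v,a)/\alpha},\qquad r(v)=Z(v)e^{-\sigma x_v/\alpha}.$$

A trial at $v$ leaves the chain with probability

$$q(v)=(1-\lambda_v)\frac{r(v)}{1+r(v)}+\lambda_v\Big(1-\frac1A\Big).$$

The *level* of a count $N$ is $j(N)=\lfloor\log_2\log(e+N)\rfloor$, and the level of a node is that of its count. Put $\bar\lambda_v=\min(1,\epsilon2^{-j(N(v))})$, so that $\lambda_v\le\bar\lambda_v\le2\lambda_v$. Define the *hazard*

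$$\eta(v)=-\log(1-\bar\lambda_v)+\begin{cases}r(v)&\text{for BTS,}\\ \log(1+r(v))&\text{for MENTS,}\end{cases}$$

which may be infinite, and let $p(v)=1-e^{-\eta(v)}$. Lemma A.4 shows that $q(v)\le p(v)\le8q(v)$.

**The slow walk.** On entering a chain, draw a clock $E\sim\mathrm{Exp}(1)$. At each node $v$ before the foot, if $\eta(v)<E$, subtract $\eta(v)$ from $E$ and move on. Otherwise an *alarm* occurs. The trial then exits at $v$ with probability $q(v)/p(v)$, and if it does not exit we redraw $E$ and move on. A trial that reaches the foot exits there.

**The fast walk.** For a block $B$ of a chain, let $x$ be the value of the node just below $B$. Define

$$L_B=\max\{b(v):v\in B,\ \sigma(v)=+1\},\qquad U_B=\min\{b(v):v\in B,\ \sigma(v)=-1\},$$

with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Call $B$ *plain* if it passes two tests.

- *Level test:* its top node has the same level as the node just below $B$.
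- *Value test* (BTS only): $L_B\le x\le U_B$.

Starting from the root block of the chain, we process a block $B$ as follows. If $B$ is plain and its total hazard is less than $E$, we subtract the total from $E$ and skip $B$. Otherwise we *open* $B$: we process its upper child block, its own node (as in the slow walk) and its lower child block, in that order, stopping at an exit. Given the same random numbers, the two walks make identical decisions.

**Theorem 4.1.** *BTS and MENTS have exact, reporting implementations that run $n\ge2$ trials in expected time $O(n\log n+\mathbb E[G])$. This holds in every MDP and two-player game of Section 2.1, for all $\alpha>0$, $\epsilon\ge0$ and initial values, with an absolute implied constant.*

*Proof outline.* Call a block active if it contains an exit node or a branch used by the trial. Only active blocks need updating, and a trial with $g$ stochastic transitions has $O(\log n+g)$ of them. A block that passes the level test is at most eight times as likely to be opened as to be active. The level test accounts for only $O(\log n)$ further openings. The full proof is in Appendices A.1–A.3. ∎

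With action-independent initial values, the running time is $O(n\log n)$ in deterministic problems and $O(n(H+\log n))$ in general. Action-dependent initial values add only the $O(nA)$ time needed to read them.

## 5 Lower bounds

### 5.1 BTS and MENTS

The logarithm in Theorem 4.1 cannot be removed, even with two actions, or with horizon two.

**Theorem 5.1.** *Let $A\ge2$, $d\ge1$, $n=4A^d$ and $\alpha>0$. Suppose either that $\epsilon\le1/(20d)$, or that $d=1$ and $A$ is sufficiently large in terms of $\epsilon$. For every exact implementation of BTS or MENTS, there is a deterministic MDP of horizon $d+1$ on which $n$ trials take expected time $\Omega(n\log n)$. Its initial values are action-independent and lie in $[0,O(\alpha n\log n)]$.*

*Proof outline.* Give the states at depth $d$ distinct initial values in a random order, and let each value drop to zero on the second visit. The order of the second visits then sorts a constant fraction of them. See Appendix A.4. ∎

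### 5.2 DENTS

BTS is DENTS with $\beta=0$, so one might expect Theorem 4.1 to extend to small entropy weights. It does not.

**Theorem 5.2.** *Let $H,A\ge2$, let $\alpha,\epsilon>0$, and let $\beta$ be any positive function. There is an $n_0=n_0(H,A,\epsilon)$ such that the following holds for all $n\ge n_0$. For every exact, reporting implementation of DENTS, there is an MDP of horizon $H$, with initial values, on which $n$ trials take expected time $\Omega(nHA)$, although $G\le n+HA$. If $\epsilon\le1/(4H)$, we may take $n_0=4H$.*

*Proof outline.* We use a chain that ends in one stochastic transition. Regard the root policy as a function of the newest payoff. Its derivatives with respect to $(H-1)(A-1)$ side payoffs are linearly independent functions. Hence that many numbers must be read after the new payoff arrives, whatever was precomputed. See Appendix A.5. ∎

On the same MDPs, Theorem 4.1 runs BTS and MENTS in $O(n\log n+HA)$ time.

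### 5.3 Limitations and benefits

The main limitations are: (1) we assume exact real arithmetic, and have not studied rounding error or measured running times; (2) Theorem 5.1 uses a temperature that is small relative to the range of the values; (3) Theorem 5.2 relies on exact reporting, so it does not exclude a faster DENTS that approximates its probabilities or samples without computing them; and (4) we do not treat the average-return variants that Painter et al. used for Go.

The main benefits are: (1) every guarantee about the distribution of a BTS or MENTS search applies unchanged to our implementation; and (2) the time bound needs no tuning and no assumption on the shape of the tree.

## 6 Related work

The closest work is that of Painter et al. [1], who raised the trade-off between fresh policies and fast sampling. A single changing distribution can be sampled exactly and quickly, for example by the method of Matias et al. [3]. Even an ordinary balanced tree at each node runs BTS or MENTS exactly in $O(n(H\log A+A))$ time. These approaches pay at every node of a trajectory, and this is the cost that Theorem 4.1 removes for deterministic transitions.

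Asai [4] identifies depth as a bottleneck of MCTS in classical planning, and obtains amortised constant-time selection by running best-first searches from the selected leaves. Frankston and Howard [5] accelerate MCTS by evaluating whole levels of the tree in batches. Both change which nodes are searched. The lower bounds of Coquelin and Munos [6] and Orseau and Munos [7] concern the number of trials rather than their cost. Proposition 3.1 resembles the anomalies of parallel branch-and-bound found by Lai and Sahni [8].

Our data structure uses standard components: path decompositions [9], composition of node functions in expression trees [10, 11], partial rebuilding [12] and linear-time construction of weighted search trees [13]. The alarms are a discrete form of thinning [14]. Dynamic expression trees already maintain root values under updates. What we add is exact sampling of the location of the next update within the same time bound, although the policy changes at every visited node. The rank argument behind Theorem 5.2 follows Abelson [15], and related bounds for dynamic algebraic problems appear in [16].

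## 7 Conclusion

We showed that, beyond their queries to the environment, exact BTS and MENTS cost as much as sorting in the worst case. In contrast, the direct implementation of DENTS is worst-case optimal if its root policy must be reported exactly. It remains open whether DENTS without reporting, or the average-return algorithms of [1], can be sampled exactly with polylogarithmic overhead for all parameter values.

## Appendix A. Proofs

The proofs are arranged in five parts:

1. Appendix A.1 specifies the summaries.
2. Appendix A.2 bounds the cost of maintaining them.
3. Appendix A.3 analyses the fast walk and proves Theorem 4.1.
4. Appendix A.4 proves Theorem 5.1.
5. Appendix A.5 proves Theorem 5.2.

### A.1 Summaries

Each head $u$ stores $N(u)$, $\hat V(u)$ and $|u|$. Each node $v$ stores $X(v)$, the number of trials that visited $v$ but not the next node of its chain. At a foot, $X(v)=N(v)$. Each branch stores $N(v,a)$ and $\sum_{s'}N(s')\hat V(s')$. Levels are tabulated, with one new entry per trial.

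Each block of a branch index stores its size, its number of items, $\max\sigma\hat Q$ and $\sum e^{\sigma\hat Q/\alpha}$. The untried actions at a node form a *pool*, which stores the last three of these quantities. Hence $b(v)$, $Z(v)$ and the value of a foot are available in constant time.

**Lemma A.1.** *Creating all pools, and drawing and deleting actions from them, takes total time $O(n\log n+G)$. Draws may be uniform or Boltzmann.*

*Proof.* If the initial values at a node are action-independent, both kinds of draw are uniform. A Fisher–Yates shuffle that keeps only its changed entries in a dictionary then takes constant time per draw.

Otherwise we use a balanced binary tree, built in $O(A)$ time, with $O(\log A)$ time per draw and deletion. If $k\ge1$ actions are drawn from it, then $k\log A=k\log k+k\log(A/k)\le k\log n+A$. Each trial draws at most one untried action, so summing over nodes gives the bound. ∎

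**Lemma A.2.** *Every block $B$ of a chain has a constant-size summary, computable in constant time from its own node and the summaries of its child blocks. Given the value $x$ and count $k$ of the node just below $B$, the summary yields in constant time:*

1. *the value and count of the top node of $B$;*
2. *whether $B$ is plain;*
3. *the total hazard of $B$, if it is plain.*

*Moreover, in BTS, if $B$ fails the value test then $q(v)\ge1/2$ for some $v\in B$.*

*Proof.* Store the size of $B$, its number of nodes and $\sum_{v\in B}X(v)$. The top count is $k+\sum_{v\in B}X(v)$, which decides the level test. If that test passes, then $\bar\lambda_v$ is constant on $B$, so the first term of the hazard can be summed by one multiplication.

*BTS.* A node maps the value below it by $x\mapsto\max(x,b(v))$ or $x\mapsto\min(x,b(v))$. Both are projections onto intervals. If $f$ is such a projection and $g$ projects onto $[l,u]$, then $f\circ g$ projects onto $[f(l),f(u)]$. Two extended reals therefore describe the map from $x$ to the top value.

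Also store $L_B$, $U_B$ and $Z_B^{\pm}=\sum_{v\in B:\sigma(v)=\pm1}Z(v)$. If $L_B\le x\le U_B$, then every node of $B$ has value $x$, and

$$\sum_{v\in B}r(v)=Z_B^+e^{-x/\alpha}+Z_B^-e^{x/\alpha}.$$

Otherwise, take the lowest $v\in B$ with $\sigma(v)b(v)>\sigma(v)x$. Then $x_v=x$, so some side action at $v$ is at least as likely as the chain action. This gives $q(v)\ge1/2$.

*MENTS.* Write $z=e^{x/\alpha}$. A maximising node acts by $z\mapsto z+Z(v)$, and a minimising node by $z\mapsto z/(1+Z(v)z)$. These are linear fractional maps of determinant one. Store the product $(m_{ij})$ of their matrices, which gives the top value.

For either kind of map $f$, evaluated at $z=e^{x_v/\alpha}$, we have $zf'(z)/f(z)=1/(1+r(v))$. This quantity is multiplicative under composition, so at $z=e^{x/\alpha}$,

$$\sum_{v\in B}\log(1+r(v))=\log\frac{(m_{11}z+m_{12})(m_{21}z+m_{22})}{z}.\qquad∎$$

### A.2 Maintaining the structure

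A new node becomes a chain of length one. If the action leading to it was untried, that action is inserted as a leaf of the branch index. A block is *active* in a trial if it contains an exit node of the trial or a branch that the trial uses, including a new branch.

**Lemma A.3.** *A trial with $g$ stochastic transitions meets $O(\log n+g)$ chains and has $O(\log n+g)$ active blocks. All stored data, and invariants (I1) and (I2), can be restored in $O(\log n+g)$ amortised time.*

*Proof. Counting.* Let $u_1,\dots,u_k$ be the existing heads that the trial meets, and put $|u_{k+1}|=1$. By (I2), $k\le1+g+\log_{4/3}(n+1)$.

Consider the index of the $i$th chain, or the branch index at its exit node. Its existing active blocks are nested, and their sizes before the trial lie between $|u_{i+1}|$ and $|u_i|$. By (I1), there are at most $1+\log_{4/3}(|u_i|/|u_{i+1}|)$ of them. The logarithms telescope, which proves the first claim.

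*Updating.* Among existing nodes, $X$, $b$, $Z$ and the size change only at exit nodes. So it suffices to update the exit nodes, used branches, active blocks and heads, from the bottom up, in constant time each. Only an active block can violate (I1), and only a used branch can violate (I2).

*Rebuilding.* If (I2) fails, take the highest head $u$ for which it fails and rebuild all chains and indexes in its subtree. Continue a chain from $v$ to a child $v'$ exactly when the transition is deterministic and $|v'|>|v|/2$. In each remaining index that violates (I1), rebuild the parent of the highest violating block. To build an index or block, place an item that is a median by size at the root, and recurse. The rebuilt parts satisfy both invariants with $1/2$ in place of $3/4$.

Building on $m$ items takes $O(m)$ time [13]. Indeed, given prefix sums, doubling searches from both ends find a split into $m_1$ and $m_2$ items in $O(\log(2+\min(m_1,m_2)))$ time. At most $m/2^i$ splits have both parts of length at least $2^i$, so these costs sum to $O(m)$. Counts, values and summaries are recomputed from the bottom up, and pools are untouched. Thus a rebuild costs $O(w)$, where $w$ is the size of the block, or $|u|$.

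*Charging.* Suppose that the block being rebuilt, or the subtree of the chain being rebuilt, has gained $t$ nodes since that block or chain was created. The offending part had size at most $(w-t)/2$ at creation, and now has size greater than $3w/4$. Hence $(w-t)/2+t>3w/4$, so $t>w/2$. Charge a constant to each of those $t$ trials. A trial is charged at most once for each of its active blocks and each chain that it met. ∎

### A.3 Sampling a trial

**Lemma A.4.** *At every node $v$ other than a foot, $q(v)\le p(v)\le8q(v)$.*

*Proof.* We drop the argument $v$. The second term of $\eta$ lies between $\log(1+r)$ and $r$. Therefore

$$1-p\le\frac{1-\bar\lambda}{1+r}\le\frac{1-\lambda}{1+r}\le1-q.$$

Put $y=r/(1+r)$. Then $p\le\bar\lambda+\min(1,r)\le2\lambda+2y$. Since $A\ge2$, we also have $q\ge(1-\lambda)y+\lambda/2\ge\frac12\max(\lambda,y)$. Together these give $p\le8q$. ∎

**Lemma A.5.** *A trial passes completely through only $O(\log n)$ blocks that fail the level test.*

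*Proof.* Use the counts from before the trial. They are non-increasing along the trajectory. Call a node of the trajectory a *break* if the next node has a smaller level. Distinct breaks have distinct levels.

Each block in question contains a break. Assign it to its highest break, of level $j$, say. The top node $v$ of the block then also has level $j$, so the block has size at most

$$|v|\le N(v)+1<\exp(2^{j+1}).$$

The blocks assigned to one break are nested, so by (I1) there are $O(2^j)$ of them. Every level satisfies $2^j\le\log(e+n)$, and the sum over distinct levels is $O(\log n)$. ∎

**Proof of Theorem 4.1.** *Exactness.* The exponential clock is memoryless. Given that the slow walk reaches $v$, it therefore raises an alarm there with probability $p(v)$ and exits with probability $q(v)$. The fast walk makes the same decisions.

At an exit before the foot, we choose a uniform side action with probability $\lambda_v(1-1/A)/q(v)$. Otherwise we choose a side action in proportion to $e^{\sigma\hat Q/\alpha}$. At a non-terminal foot we do the same, with probability $\lambda_v$ for the uniform choice. This is exactly $\pi(\cdot|v)$ conditioned on taking a side action. The draw chooses between the pool and the branch index, and in the latter case descends through active blocks only. We then follow the transition, and either stop or enter another chain.

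*Cost.* The foot supplies $x$ and $k$ for the root block of a chain. By Lemma A.2, opening a block supplies them for its own node and its child blocks in constant time. In view of Lemmas A.1 and A.3, it remains to count opened blocks.

Condition on the tree before the trial, which determines the result of both tests for every block. There are three cases for a block $B$ of a chain.

- If $B$ is plain, it is opened only when an alarm occurs in it. By Lemma A.4, the first such alarm causes an exit with probability at least $1/8$. So $\Pr(B\text{ opened})\le8\Pr(B\text{ active})$.
- If $B$ fails the value test, it is opened only when the trial reaches its top node. By Lemma A.2, the trial then exits within $B$ with probability at least $1/2$. So the same inequality holds.
- If $B$ fails only the level test and is opened, then it is either active or counted by Lemma A.5.

Summing over blocks, the expected number opened is $O(\log n+\mathbb E[g])$. Summing over trials gives the stated bound.

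*Reporting.* The probability of a given root action needs only data stored at the root and, if the root is not a foot, the value of the next node on its chain. One descent of the chain index computes this value in $O(\log n)$ time. ∎

### A.4 Lower bound for BTS and MENTS

**Proof of Theorem 5.1.** Take a complete $A$-ary tree of depth $d+1$ with zero payoffs. Call its $m=A^d$ states at depth $d$ *keys*. Let $\tau$ be a uniformly random bijection from the keys to $\{1,\dots,m\}$, and put $\Gamma=\alpha\log(80dA^{d+1})$. At a key $s$, set $V^{\rm init}(s)=\Gamma\tau(s)$ and $Q^{\rm init}=0$. Above the keys, set all initial values to $\Gamma(m+1)$.

*Most trials are greedy.* For either algorithm, call a trial *greedy* if each of its actions above the keys maximises the estimate that BTS backups would give. These estimates are multiples of $\Gamma$, and the MENTS estimates exceed them by between $0$ and $\alpha d\log A$. So the probability that a draw from $\rho$ makes a given trial non-greedy is at most

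$$dA\cdot A^de^{-\Gamma/\alpha}=\frac1{80}.$$

The expected number of trials with a uniform selection above the keys is at most $n/20$. Under the first hypothesis this follows from $\lambda_s\le\epsilon$. Under the second it follows from $\sum_{t<n}\epsilon/\log(e+t)=o(n)$.

The expected number of non-greedy trials is thus at most $n/16=m/4$. By Markov's inequality, with probability at least $1/2$ there are at most $m/2$ of them. Suppose that this event occurs.

*Greedy trials sort.* Say that a key is *closed* on its second visit, when its BTS value drops to zero. While some state of depth at most $d$ is missing from $\mathcal T$, a greedy trial adds one. This happens at most $2m$ times. Afterwards, a greedy trial closes the unclosed key with the largest $\tau$, if any remains.

There are more than $3m$ greedy trials, so all keys are closed. At least $k=\lceil m/2\rceil$ are closed by greedy trials. Hence $\tau$, listed in the order of closing, has a decreasing subsequence of length $k$.

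*Counting comparisons.* For a fixed order of the keys, such a subsequence exists with probability at most $\binom mk/k!\le2^m/k!$. The order of closing is determined by the implementation's output. Once its random numbers are fixed, this output depends on $\tau$ only through comparisons. Runs with at most $T$ comparisons therefore produce at most $2^T$ orders. It follows that

$$\Pr(\text{more than }T\text{ comparisons})\ge\frac12-\frac{2^{T+m}}{k!}.$$

Take $T=\lfloor\log_2k!\rfloor-m-2=\Omega(m\log m)$. The right side is then at least $1/4$, so some $\tau$ gives expected time $\Omega(n\log n)$. ∎

### A.5 Lower bound for DENTS

We first study the entropy backup as a function, with $\alpha=1$. Consider a node with one action $a_R$ of entropy value $h$, and $A-1$ actions $b$ of entropy value zero. Let $u_b=\hat Q(s,b)-\hat Q(s,a_R)$. Its backup is

$$F(u,h)=\mathcal H(\pi)+\pi(a_R)h,\qquad \pi=(1-\lambda)\rho+\frac\lambda A,\qquad \rho(b)\propto e^{u_b},\quad\rho(a_R)\propto e^{\beta h}.$$

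Put $g_b=-\log\pi(b)$, $g_R=h-\log\pi(a_R)$ and $\bar g=\rho(a_R)g_R+\sum_b\rho(b)g_b$. Differentiating gives

$$\partial_bF=(1-\lambda)\rho(b)(g_b-\bar g),\qquad \partial_hF=\pi(a_R)+(1-\lambda)\beta\rho(a_R)(g_R-\bar g).\tag{1}$$

**Lemma A.6.** *Let $0<\lambda<1$, fix $h$, and let $\phi\in\mathbb R^{A-1}$ have distinct coordinates. The $A-1$ functions $\xi\mapsto\partial_bF(\phi-\xi\mathbf1,h)$ are linearly independent on $\mathbb R$.*

*Proof.* Put $w_b=e^{\phi_b}$, $W=\sum_bw_b$, $z=W+e^{\xi+\beta h}$ and $\gamma=(1-\lambda)A/\lambda$. Then $\rho(b)=w_b/z$, and

$$\pi(b)=\frac{\lambda}{Az}(z+\gamma w_b),\qquad\pi(a_R)=\frac{\lambda}{Az}\big((1+\gamma)z-\gamma W\big).$$

By (1), a linear relation with coefficients $c_b$ gives $\sum_bc_bw_b(g_b-\bar g)=0$ for all $z>W$. The term $\log(\lambda/(Az))$ cancels in each $g_b-\bar g$. What remains is a relation, with coefficients rational in $z$, among

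$$1,\qquad\log(z+\gamma w_b)\ \text{ for each }b,\qquad\log\big((1+\gamma)z-\gamma W\big).$$

These logarithms have distinct finite branch points. Analytic continuation around each branch point shows that the corresponding coefficient vanishes.

The coefficient of the last logarithm is $(1-W/z)\sum_bc_bw_b$, so $\sum_bc_bw_b=0$. The coefficient of $\log(z+\gamma w_b)$ is then $-c_bw_b$. Hence every $c_b$ is zero. ∎

**Lemma A.7.** *Let $F_1,\dots,F_D$ be backups of this form, with $0<\lambda_i<1$ and $\beta_i\ge0$. For $\theta\in\mathbb R^{D\times(A-1)}$ and $y\in\mathbb R$, define $h_{D+1}=0$ and $h_i=F_i(\theta_i-y\mathbf1,h_{i+1})$. For almost every $\theta$, the $D(A-1)$ functions $y\mapsto\partial h_1/\partial\theta_{ib}$ are linearly independent on every open interval.*

*Proof.* We have $0\le h_i\le D\log A$, and all probabilities at level $i$ are at least $\lambda_i/A$. So the derivatives in (1) are bounded uniformly in $\theta$ and $y$. The chain rule gives

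$$\frac{\partial h_1}{\partial\theta_{ib}}=\Big(\prod_{l<i}\partial_hF_l\Big)\partial_bF_i.\tag{2}$$

Fix $\phi$ with distinct coordinates. Set $\theta_i=\phi+iK\mathbf1$ and $y=jK+\xi$, where $1\le j\le D$, and let $K\to\infty$.

- For $i>j$, $\rho_i(a_R)\to0$ and $\rho_i(b)\to e^{\phi_b}/\sum_ce^{\phi_c}$. So $h_{j+1}$ tends to a limit $h_{j+1}^\infty$ that does not depend on $\xi$.
- For $i<j$, $\rho_i(a_R)\to1$. So $\partial_bF_i\to0$ and $\partial_hF_i\to1-\lambda_i+\lambda_i/A>0$.

By Lemma A.6, for each $j$ there are points $\xi_{j1},\dots,\xi_{j,A-1}$ such that the matrix $\big(\partial_bF_j(\phi-\xi_{jc}\mathbf1,h^\infty_{j+1})\big)_{c,b}$ is invertible.

Form the square matrix whose entry in row $(j,c)$ and column $(i,b)$ is (2) at $y=jK+\xi_{jc}$. Its entries are bounded, its blocks with $i<j$ tend to zero, and its diagonal blocks tend to invertible matrices. Its determinant is therefore non-zero for some $K$.

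Now fix these values of $y$ and let $\theta$ vary. The determinant is real-analytic on $\mathbb R^{D\times(A-1)}$ and is not identically zero, so it is non-zero almost everywhere. For such $\theta$ the functions are independent on $\mathbb R$. Since they are analytic in $y$, they are independent on every open interval. ∎

**Proof of Theorem 5.2.** Dividing all values and $\beta$ by $\alpha$, we may assume that $\alpha=1$.

*The MDP.* Put $\Gamma=\log(4HA)$. Take states $s_0,\dots,s_{H-1}$, with $a_R$ leading from each to the next. Every other action $b$ at $s_i$ terminates with payoff $\theta_{ib}$, drawn uniformly from $(-1,0)$. At $s_{H-1}$, action $a_R$ leads to one of $2n$ equally likely terminal states, with payoffs drawn uniformly from $(\Gamma,\Gamma+1)$. All payoffs are independent and fixed before the search starts.

Set $Q^{\rm init}(s_i,b)=\theta_{ib}$ and $Q^{\rm init}(s_i,a_R)=V^{\rm init}(s_i)=\Gamma$. Then $G\le n+HA$.

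*Many trials see a new payoff.* Call a trial *fresh* if it reaches one of the $2n$ final states for the first time, and every $\lambda_{s_i}$ is at most $1/(4H)$.

At all times $\hat Q(s_i,a_R)\ge\Gamma$ and $\mathcal H_Q(s_i,a_R)\ge0$, so $\rho(a_R|s_i)\ge1-1/(4H)$. Once every $\lambda_{s_i}\le1/(4H)$, a trial therefore takes only the action $a_R$ with probability at least $1/2$. A trial that takes the final transition finds a new state with probability at least $1/2$.

Suppose that $\epsilon\le1/(4H)$. The first $H-1$ trials that take only $a_R$ build the chain. So the expected number of fresh trials is at least $(n/2-H)/2\ge n/8$ for $n\ge4H$.

For general $\epsilon$, we always have $\pi(a_R|s_i)\ge1/A$. Hence there is an even $n_0(H,A,\epsilon)$ such that, with probability at least $1/2$, after $n_0/2$ trials the chain is built and every $\lambda_{s_i}\le1/(4H)$. For $n\ge n_0$, the expected number of fresh trials is then at least $n/16$.

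*The computation is locally analytic.* Fix the implementation's random numbers and the environment's choices of successor. Only the payoffs now vary. Along any finite execution path, each real register is an analytic function of the payoffs, on the open set where the preceding operations are defined.

On each connected component of its domain, an analytic function either vanishes identically or vanishes only on a null set. There are countably many comparisons over all finite paths. So for almost every payoff vector, the execution path is constant on a neighbourhood. By Fubini's theorem and continuity, we may assume that the reports are correct throughout this neighbourhood.

The visit counts allow only finitely many tuples $(\lambda_i,\beta_i)$. We may therefore also assume that $\theta=(\theta_{ib})_{1\le i<H}$ satisfies Lemma A.7, with $D=H-1$, for every tuple that can occur in a fresh trial.

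*Each fresh trial is expensive.* Let $x$ be the payoff that a fresh trial reveals. After the backup, every $\hat Q(s_i,a_R)$ equals the average $y$ of the final payoffs received so far, which is a non-constant affine function of $x$. Also $\mathcal H_V(s_1)$ is the quantity $h_1$ of Lemma A.7.

Let $\Phi(\theta,x)=\pi(a_R|s_0)$ be the required report, with all other payoffs held fixed. Because $\beta>0$ and $\lambda_{s_0}<1$, the gradient $\nabla_\theta\Phi$ is a positive multiple of $\nabla_\theta h_1$. By Lemma A.7, as $x$ ranges over any open interval, these gradients span a space of dimension $(H-1)(A-1)$.

Suppose that the implementation performs $T$ operations from receiving $x$ up to and including the report. Apart from $x$ and each other's results, these operations use at most $2T$ real numbers $\mu_1(\theta),\dots,\mu_{2T}(\theta)$, none of which depends on $x$. So locally $\Phi(\theta,x)=\Psi(\mu(\theta),x)$ for an analytic function $\Psi$, and

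$$\nabla_\theta\Phi(\theta,x)\in\operatorname{span}\{\nabla\mu_1(\theta),\dots,\nabla\mu_{2T}(\theta)\}$$

for all nearby $x$. Hence $2T\ge(H-1)(A-1)$.

These stretches of the computation are disjoint for different trials. The expected running time, averaged over the payoffs, is therefore at least $n(H-1)(A-1)/32$, and some choice of payoffs attains this bound. ∎
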